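# A dichotomy for implying an inclusion dependency with new attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several axiomatizations of database dependencies use inclusion dependencies with new, existentially quantified attributes, but only in intermediate steps. We ask what happens when such a dependency is the conclusion. We work with a single relation and with inclusion dependencies that repeat no attribute on either side. For every fixed conclusion of this kind, implication from finite sets of ordinary inclusion dependencies is either decidable or $\Sigma^1_1$-complete, and finite implication is correspondingly decidable or $\Pi^0_1$-complete. A decidable condition separates the two cases. The hard case occurs already for a ternary dependency with one new attribute.

## 1 Introduction

Inclusion dependencies are among the best understood database constraints. Their implication problem has a simple axiomatization, is PSPACE-complete, and coincides with its finite version [1]. They also serve as a tool for reasoning about harder classes. Mitchell axiomatized functional and inclusion dependencies by letting deductions introduce new attributes [2]. Hannula and Kontinen did the same for conditional independence and inclusion dependencies [3], and Hannula carried the method over to embedded dependencies [4]. In the last two systems new attributes are existentially quantified in the sense of lax team semantics [5]. An inclusion dependency with new attributes is thus a formula of inclusion logic, and it translates into greatest fixed-point logic [6].

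Both systems forbid new attributes in the conclusion of a deduction. In this paper we ask whether that restriction can be lifted, at least when the premises are ordinary inclusion dependencies and the conclusion is a single inclusion dependency. The answer is no. The finite sets of inclusion dependencies that imply

$$\varphi^*:=\exists X\,(BXD\subseteq XAC)$$

form a $\Sigma^1_1$-complete set, and those that imply it over finite relations form a $\Pi^0_1$-complete set. Neither notion therefore has a sound and complete effective proof system. More generally, we classify all conclusions consisting of one inclusion dependency, with any number of new attributes. Such a dependency unfolds into an infinite periodic tableau. If a connected part of this tableau carries two infinite strands that run in the same direction and never meet in a row, then the two problems are as hard as for $\varphi^*$. Otherwise both are decidable. The classification concerns one relation and dependencies that repeat no attribute on either side.

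The closest earlier work is on conservative extensions. Model-theoretic conservativity is undecidable for the description logic $\mathcal{ALC}$ [7]. Jung, Lutz and Marcinkowski proved that conservativity in the sense of homomorphisms between chases is undecidable for linear tuple generating dependencies, and decidable for frontier-one dependencies [8]. Their reduction uses rules that generate two infinite paths joined by a channel, and the idea of obtaining hardness from two communicating strands is theirs. We show that a single inclusion dependency can produce this pattern, and that for such conclusions it is the only source of undecidability. We also determine the exact degree, which makes their problem $\Sigma^1_1$-complete. For this we use unbounded nondeterminism, a well-known source of high undecidability [9,10].

## 2 Preliminaries

We follow the notation of [4]. A *tuple*, or *row*, over a finite set $R$ of attributes maps $R$ to a countably infinite set of values. A *relation* over $R$ is a possibly infinite set of such tuples. We write $r|_S$ for the restriction of $r$ to $S$. A *valuation* $f$ maps values to values, and $f(t):=f\circ t$ for a tuple $t$. It *embeds* $r$ into $r'$ if $f(r)\subseteq r'$. We freely use members of other countable sets as values and attributes.

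**Definition 1 (Inclusion dependency).** An *inclusion dependency* (ind) of arity $k\ge1$ is an expression $A_1\dots A_k\subseteq B_1\dots B_k$ in which neither side repeats an attribute. The two sides may overlap. A relation $r$ satisfies it if for each $s\in r$ there is $s'\in r$ with $s(A_i)=s'(B_i)$ for all $i$.

**Definition 2 (New attributes).** An *ind with new attributes* is an expression $\varphi=\exists N\sigma$, where $\sigma$ is an ind and $N\subsetneq\mathsf{Att}(\sigma)$. The attributes of $R_0:=\mathsf{Att}(\sigma)\setminus N$ are *old*. A relation $r$ over $R\supseteq R_0$, where $R\cap N=\emptyset$, satisfies $\varphi$ if some relation $r'$ over $R\cup N$ satisfies $\sigma$ and has $r'|_R=r$.

Let $\Sigma$ be a finite set of ind's that mention no attribute of $N$, and put $R:=\mathsf{Att}(\Sigma)\cup R_0$. We write $\Sigma\models\varphi$ if every relation over $R$ that satisfies $\Sigma$ satisfies $\varphi$, and $\Sigma\models_{\rm fin}\varphi$ if every finite one does. The problems we study are

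$$\mathrm{Imp}(\varphi):=\{\Sigma:\Sigma\models\varphi\},\qquad \mathrm{Imp}_{\rm fin}(\varphi):=\{\Sigma:\Sigma\models_{\rm fin}\varphi\}.$$

Hardness refers to computable many-one reductions.

**Example 1.** The dependency $\exists X(BX\subseteq AC)$ is equivalent to $B\subseteq A$, which is the content of Mitchell's attribute introduction rule. In $\varphi^*$ the new attribute occurs on both sides. Following witnesses from a row $s_0$ gives rows $s_0,s_1,\dots$ with
$$s_{j+2}(A)=s_j(B),\qquad s_{j+1}(C)=s_j(D).$$
One may read a row as a transition from state $C$ to state $D$ that changes a stack from $A$ to $B$. The sequence is then a computation that uses two stacks alternately.

## 3 Braided Dependencies

In this section we define the condition that separates the two cases. Fix $\varphi=\exists N\sigma$, where $\sigma$ is $A_1\dots A_k\subseteq B_1\dots B_k$, and let $m:=|\mathsf{Att}(\sigma)|$.

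For $j\in\mathbb Z$ and $A\in\mathsf{Att}(\sigma)$, let $t_j(A)$ be the class of $(j,A)$ under the equivalence generated by $(j,A_i)\sim(j+1,B_i)$. The tuples $u_j:=t_j|_{R_0}$ form the *unfolding* of $\varphi$. Each of them is injective. Values are *shifted* by the rule $t_j(A)+d:=t_{j+d}(A)$.

A *thread from $s$ in $r$* is a valuation $f$ such that $f(u_0)=s|_{R_0}$ and $f(u_j)\in r|_{R_0}$ for all $j\in\mathbb N$. For an *$n$-thread* the latter is required only for $0\le j\le n$.

**Lemma 1.** *A relation $r$ satisfies $\varphi$ if and only if it has a thread from each of its rows.*

*Proof.* Let $r'$ witness $r\models\varphi$, and let $s\in r$. Choose $s_0\in r'$ extending $s$, and let $s_{j+1}\in r'$ witness $\sigma$ for $s_j$. Then $f(t_j(A)):=s_j(A)$, for $j\ge0$, defines a thread.

Conversely, let $r'$ consist of the tuples $s\cup f(t_0)|_N$, where $s\in r$ and $f$ is a thread from $s$. Then $r'|_R=r$. Given $s$ and $f$, choose $s'\in r$ with $s'|_{R_0}=f(u_1)$. The map $v\mapsto f(v+1)$ is a thread from $s'$, and the resulting row of $r'$ witnesses $\sigma$. ∎

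The edges $A_i\to B_i$ split $\mathsf{Att}(\sigma)$ into directed paths and cycles. An old attribute on a path is a *path column*. The values of the unfolding that occur in path columns are *transient*, and the others are *permanent*. There are at most $m$ permanent values, and shifting by $m!$ fixes them.

A transient value $v$ occurs exactly once in each old column of its path, and nowhere else. Its *support* is
$$\operatorname{supp}(v):=\{j: v\text{ occurs in }u_j\},$$
and $v$ is *born* at $\min\operatorname{supp}(v)$. The elements of the support, in increasing order, correspond to the old columns along the path. Any two of them differ by less than $m$.

A *link* is a transient value whose support has at least two elements. Two integers are *adjacent* if they lie in the support of a common link. Let $g$ be the greatest common divisor of the differences of adjacent integers, and let $g:=1$ if there are no links. Note that $g$ divides $m!$.

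A *chain* is a sequence of links in which consecutive members have intersecting supports. A nonempty set of links is *connected* if any two of its members are joined by a chain within the set. The support of a set of links is the union of their supports.

**Definition 3.** The dependency $\varphi$ is *braided* if there are two infinite connected sets of links whose supports are disjoint subsets of $g\mathbb N$.

**Example 2.** For $\varphi^*$ the first tuples are as follows.

| | $A$ | $B$ | $C$ | $D$ | $X$ |
|---|---|---|---|---|---|
| $t_0$ | $x_0$ | $x_2$ | $y_0$ | $y_1$ | $x_1$ |
| $t_1$ | $x_1$ | $x_3$ | $y_1$ | $y_2$ | $x_2$ |
| $t_2$ | $x_2$ | $x_4$ | $y_2$ | $y_3$ | $x_3$ |

Here $\operatorname{supp}(x_j)=\{j-2,j\}$ and $\operatorname{supp}(y_j)=\{j-1,j\}$, so $g=1$. The sets $\{x_2,x_4,\dots\}$ and $\{x_3,x_5,\dots\}$ show that $\varphi^*$ is braided. Without the columns $C$ and $D$ we have $g=2$, and the dependency is not braided.

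**Example 3.** The supports for $\exists XY(ABXY\subseteq BXYC)$ are the translates of $\{0,1,4\}$. The translates by $4\mathbb N$ and those by $2+4\mathbb N$ show that it is braided.

**Lemma 2.**

(i) *Suppose that links exist, and let $I$ be an interval of at least $2m$ integers. Then any two members of $I\cap g\mathbb Z$ are joined within $I$ by a sequence of adjacent integers.*

(ii) *If $\varphi$ is braided, then the support of some link contains $-g$ and a positive integer, but not $0$.*

*Proof.* (i) The difference of the two members is a sum of terms $\pm d$, where each $d<m$ is a difference of adjacent integers. Add the terms one at a time. While terms of both signs remain, one of them keeps us in $I$, because $|I|\ge2m$. Afterwards we move monotonically to the target.

(ii) Otherwise, by shifting, consecutive elements of every support differ by exactly $g$. The support of an infinite connected set within $g\mathbb N$ then contains all large multiples of $g$, so two such supports intersect. ∎

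A connected set *crosses* $[a,a']$ if its support has an element $\le a$ and an element $\ge a'$. In a shortest chain that crosses $[a,a']$, every link has an element $\ge a$ and an element $\le a'$ in its support. Hence:

$(*)$ Every connected set crossing $[a,a']$ has a connected subset that crosses $[a,a']$ and is supported in $(a-m,a'+m)$.

The next lemma is proved by pumping, and its proof is given in the Appendix. By $(*)$, it shows that being braided is decidable.

**Lemma 3.** *From $\varphi$ one can compute $n_\varphi\ge1$ such that the following are equivalent.*

(i) *$\varphi$ is braided.*

(ii) *There are two connected sets crossing $[0,n_\varphi]$ whose supports are disjoint subsets of $g\mathbb Z$.*

(iii) *There are a multiple $p\ge4m$ of $m!$ and finite connected sets $P_0,P_1$, supported in $g\mathbb Z\cap(-p,p)$, whose shifts $P_b^e:=P_b+ep$ satisfy the following for all $b\in\{0,1\}$ and $e,e'\in\mathbb Z$:*

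- (a) *$P_b^e\cap P_b^{e'}=\emptyset$ if $e\ne e'$;*
- (b) *$\operatorname{supp}(P_b^e)$ meets $\operatorname{supp}(P_b^{e+1})$;*
- (c) *$\operatorname{supp}(P_0^e)$ does not meet $\operatorname{supp}(P_1^{e'})$.*

## 4 The Chase

In this section we express both implication problems in terms of the chase. For each word $w\in\Sigma^*$ define a row $c_w$ over $R$. The row $c_\varepsilon$ consists of distinct values. If $\tau\in\Sigma$ is $\vec U\subseteq\vec V$, then $c_{w\tau}(\vec V):=c_w(\vec U)$, and the other entries of $c_{w\tau}$ are distinct fresh values.

The *chase* $\mathcal C:=\{c_w:w\in\Sigma^*\}$ satisfies $\Sigma$. If $r\models\Sigma$ and $s\in r$, then induction on $w$ gives a valuation that embeds $\mathcal C$ into $r$ and maps $c_\varepsilon$ to $s$. The nodes $w$ at which a given value occurs form a connected subtree of $\Sigma^*$.

The second part of the following proposition rests on a theorem of Rosati [11]. The proof is in the Appendix.

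**Proposition 1.**

(i) *$\Sigma\models\varphi$ if and only if $\mathcal C$ has a thread from $c_\varepsilon$.*

(ii) *$\Sigma\models_{\rm fin}\varphi$ if and only if $\mathcal C$ has an $n$-thread from $c_\varepsilon$ for every $n$.*

*Moreover, $\mathrm{Imp}(\varphi)$ is in $\Sigma^1_1$ and $\mathrm{Imp}_{\rm fin}(\varphi)$ is in $\Pi^0_1$.*

## 5 Undecidability Theorem

In this section we assume that $\varphi$ is braided, and we fix $p,P_0,P_1$ as in Lemma 3(iii). The *$e$th epoch* is the interval $[ep,(e+1)p)$. If $j$ lies in it, then $u_j$ can contain a member of $P_b^{e'}$ only for $e'\in\{e,e+1\}$. Each epoch will simulate one instruction of a machine, and the shifts of $P_b$ will carry its $b$th stack.

A *machine* $M$ is a finite directed graph of *instructions*. Each instruction $\theta$ has two *operations* $\mathrm{op}_0(\theta)$ and $\mathrm{op}_1(\theta)$. An operation is one of the relations
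$$\{(w,w)\},\quad\{(w,wa)\},\quad\{(wa,w)\},\quad\{(\varepsilon,\varepsilon)\},\quad\{(\varepsilon,w)\},$$
where $a\in\{0,1\}$ is fixed and $w$ ranges over $\{0,1\}^*$. The last one is called a *guess*. There is a start instruction $\iota$ that has a successor and no predecessor, and both of its operations are $\{(\varepsilon,\varepsilon)\}$. A *run* is a path $\iota=\theta_0\to\theta_1\to\cdots$ together with words $w_b^e$ such that $(w_b^e,w_b^{e+1})\in\mathrm{op}_b(\theta_e)$ for each $\theta_e$ on the path. The following fact is standard (cf. [9]).

**Lemma 4.** *The existence of an infinite run is $\Sigma^1_1$-hard. For machines without guesses it is $\Pi^0_1$-hard, and it is equivalent to the existence of arbitrarily long finite runs.*

*Proof.* Machines without guesses are two-stack machines. They simulate Turing machines, and König's lemma applies to their runs. This gives the second claim.

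Deciding whether a primitive recursive subtree of $\mathbb N^*$ has an infinite branch is $\Sigma^1_1$-complete [12]. Let a machine keep the code of a node on stack $0$, beginning with the root. In each round it guesses a word on stack $1$, appends the length of this word to the node, and tests whether the new node is in the tree. If not, it blocks. Otherwise it clears stack $1$ and starts a new round. Rounds are finite, so an infinite run exists exactly when an infinite branch does. ∎

We now associate with $M$ a relation $H$ over $R_0$. Add to the graph of $M$ a vertex $\bot$ with the single edge $\bot\to\iota$. Let $0\le j<p$, let $\alpha$ be a path $\alpha_{-1}\to\alpha_0\to\alpha_1$, and let $(x_b,y_b)\in\mathrm{op}_b(\alpha_0)$ for $b=0,1$. The row $h[j,\alpha,x,y]$ is obtained from $u_j$ by replacing each value $v$ with a triple consisting of

- its *orbit* $\{v+ep:e\in\mathbb Z\}$;
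- its *tag*, which lists $\alpha_{\lfloor i/p\rfloor}$ for $i\in\operatorname{supp}(v)$ in increasing order of $i$, and is empty if $v$ is permanent;
- its *word*, which is $x_b$ if $v\in P_b^0$, is $y_b$ if $v\in P_b^1$, and is $\varepsilon$ otherwise.

Let $H$ be the set of all these rows. We call $j$ the *phase* and $\alpha_0$ the *label* of the row. The orbits within a row are pairwise distinct. Furthermore:

$(\dagger)$ The entry of a row in any path column determines its phase and its label.

Indeed, the orbit determines $j$, and $\alpha_0$ is the member of the tag that corresponds to the column. There is exactly one row with phase $0$ and label $\iota$, and we denote it by $h_0$.

**Lemma 5.**

(i) *If $M$ has an infinite run, then $H$ has a thread from $h_0$.*

(ii) *Let $1\le n\le\infty$. Suppose that $f(u_0)=h_0$ and that $f(u_j)\in H$ for all $j\in g\mathbb N$ with $j<(n+1)p$. Then $M$ has a run of $n$ instructions.*

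*Proof.* (i) Put $\theta_{-1}:=\bot$. Map each $v$ to its orbit, the tag $(\theta_{\lfloor i/p\rfloor})_{i\in\operatorname{supp}(v)}$ (empty for permanent $v$), and the word $w_b^e$ if $v\in P_b^e$, or $\varepsilon$ if there are no such $b,e$. For $j$ in the $e$th epoch, $u_j$ is then mapped to $h[j-ep,(\theta_{e-1},\theta_e,\theta_{e+1}),w^e,w^{e+1}]$.

(ii) We consider only indices in $g\mathbb N$ below $(n+1)p$. Suppose that $j$ and $j'$ are adjacent through a link $v$. The orbit in $f(v)$ shows that the phases of $f(u_{j'})$ and $f(u_j)$ differ by $j'-j$ modulo $p$. By Lemma 2(i), every $f(u_j)$ thus has phase $j\bmod p$.

Let these $j,j'$ lie in epochs $e,e'$, and write $f(u_j)=h[j-ep,\alpha,x,y]$. The tag in $f(v)$ shows that $f(u_{j'})$ has label $\alpha_{e'-e}$. Applying Lemma 2(i) to the $e$th epoch, we see that all its rows have the same label $\theta_e$. Applying it to two consecutive epochs gives $\theta_e\to\theta_{e+1}$. Also $\theta_0=\iota$.

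Let $1\le e\le n$. If two links of $P_b^e$ occur in a common row $u_j$, then their images have the same word, by the definition of $H$. Since $P_b^e$ is connected, all its images have one word $w_b^e$. For $0\le e<n$, condition (b) gives a row that meets both $P_b^e$ and $P_b^{e+1}$, and this row must lie in the $e$th epoch. For $e\ge1$ it follows that $(w_b^e,w_b^{e+1})\in\mathrm{op}_b(\theta_e)$. For $e=0$ it follows that $w_b^1=\varepsilon$, and we put $w_b^0:=\varepsilon$. ∎

An ind applies to all rows alike, so we cannot request a copy of $H$ at one row only. We therefore request it at every row. Call a relation $q$ over $R_0$ *saturated* if for each $s\in q$ some valuation embeds $H$ into $q$ and maps $h_0$ to $s$.

**Lemma 6.** *From $M$ one can compute a finite set $\Sigma_M$ of ind's such that the restrictions of its models to $R_0$ are exactly the saturated relations.*

*Proof.* Let $K$ be the finite set of pairs of an orbit and a tag that occur in $H$. The values of $H$ lie in $K\times\{0,1\}^*$. Let $z$ be a symbol that stands for a word.

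By (c), the rows with given $j$ and $\alpha$ involve at most one stack. They therefore arise from a single tuple with values in $K\times\{\varepsilon,z,z0,z1\}$ by substituting words for $z$. A *pattern* is such a tuple, or the result of substituting $\varepsilon$ for $z$ in one. Write $h^w$ for the result of substituting $w$ for $z$ in $h$. Then $H$ consists of the rows $h^w$ where $h$ is a pattern and $w\ne\varepsilon$, and $h_0$ is itself a pattern.

We use the members of $K\times\{\varepsilon,0,1,z,z0,z1\}$ as further attributes. Let $\vec K_y$ list $K\times\{y\}$ in a fixed order of $K$, and let $\vec A$ list $R_0$. The set $\Sigma_M$ consists of

$$\vec A\subseteq h_0(\vec A),\tag{1}$$
$$\vec K_\varepsilon\vec K_y\subseteq\vec K_\varepsilon\vec K_z\quad\text{for }y\in\{0,1,z0,z1\},\tag{2}$$
$$h(\vec A)\subseteq\vec A\quad\text{for each pattern }h.\tag{3}$$

No side repeats an attribute, because the orbits within a row are distinct.

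Let $r\models\Sigma_M$ and $s\in r$. By (1) there is $s_\varepsilon\in r$ with $s_\varepsilon\circ h_0=s|_{R_0}$. By (2) there are rows $s_w\in r$, all agreeing on $\vec K_\varepsilon$, such that
$$s_a(\vec K_z)=s_\varepsilon(\vec K_a),\qquad s_{wa}(\vec K_z)=s_w(\vec K_{za})\qquad(a\in\{0,1\},\ w\ne\varepsilon).$$
Put $F(k,\varepsilon):=s_\varepsilon(k,\varepsilon)$, and $F(k,w):=s_w(k,z)$ for $w\ne\varepsilon$. For a pattern $h$ and $w\neq\varepsilon$, the tuple $F(h^w)$ is $s_w\circ h$ if $z$ occurs in $h$, and $s_\varepsilon\circ h$ otherwise. By (3) it belongs to $r|_{R_0}$. As $F(h_0)=s|_{R_0}$, the relation $r|_{R_0}$ is saturated.

Conversely, let $q$ be saturated. For each $F$ embedding $H$ into $q$ and each $w\ne\varepsilon$, form the tuple $(k,y)\mapsto F(k,y^w)$. Let $r$ be the Cartesian product of $q$ with the set of these tuples. Then $r|_{R_0}=q$. Dependency (1) holds by saturation, (2) is witnessed by replacing $w$ with $y^w$, and (3) holds because $F(H)\subseteq q$. ∎

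Saturation adds rows, and a thread might use them to leave the simulation. The next lemma shows that $H$ can be saturated without allowing this.

**Lemma 7.** *There is a saturated relation $H^+\supseteq H$ with the following property. If $n\ge2m$ and $f$ is an $(n+3m)$-thread from $h_0$ in $H^+$, then $f(u_j)\in H$ for all $j\in g\mathbb N\cap[0,n]$.*

*Proof.* **Construction.** Let $\kappa$ map every transient value born after $3m$ to a new value $\star$ and fix all other values. Put $\bar u_k:=\kappa(u_k)$ and $T:=\{\bar u_k:k\in\mathbb N\}$. Then $\bar u_0=u_0$. The valuation that fixes $\star$ and sends every other $v$ to $\kappa(v+1)$ maps $\bar u_k$ to $\bar u_{k+1}$.

We embed $H$ into $T$ as follows. A triple with empty tag goes to the unique member of its orbit. A triple whose tag begins with $\bot$ goes to $\kappa(v)$, where $v$ is the member of its orbit born in $[-p,0)$. If the tag begins with $\iota$, we do the same with the member born in $[0,p)$. All other triples go to $\star$.

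A row of phase $j$ and label $\iota$ is then mapped to $\bar u_j$. In a row of phase $j$ with another label, no tag begins with $\bot$, and a tag beginning with $\iota$ selects a value born after $p-m\ge3m$. Such a row is therefore mapped to $\bar u_{j+p}$. Composing with the previous valuation, we can embed $H$ into $T$ so that $h_0$ goes to any given $\bar u_k$.

For each $s\in H\setminus\{h_0\}$, rename the values of $T$ injectively so that $\bar u_0$ becomes $s$ and all other values become fresh values, called *private to $s$*. Write $T^s=\{\bar u_k^s:k\in\mathbb N\}$ for the result. Then
$$H^+:=H\cup\bigcup_{s\ne h_0}T^s$$
is saturated. For $k>0$ the row $\bar u_k^s$ contains a private value, since some link is born at $k$.

**Threads stay in $H$.** Suppose that $f$ maps some $u_j$ with $j\in g\mathbb N\cap[0,n]$ into $T^s\setminus\{s\}$. It does not do so for $j=0$. By Lemma 2(i) we may thus choose $j$ adjacent to an index in the same range whose row is mapped outside $T^s\setminus\{s\}$. Let $f(u_j)=\bar u_k^s$, where $k>0$. The image of the link joining the two rows is not private to $s$. Hence $u_k$ shares a transient value with $u_0$, so $k\in g\mathbb N$ and $k<m$.

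Put $i:=j-k$, and call $l>0$ *matched* if $f(u_{i+l})=\bar u_l^s$. Thus $k$ is matched. We use the following rule.

$(\ddagger)$ Let $l\le3m$ be matched, and let $l'\le3m$ satisfy $i+l'\ge0$. If the support of a link $v$ contains $l$ and $l'$ but not $0$, then $l'$ is positive and matched.

To see this, note that $v$ is fixed by $\kappa$ and does not occur in $u_0$. So $f(v+i)$ is the private copy of $v$. The row $f(u_{i+l'})\in H^+$ has this copy in the column in which $u_{l'}$ has $v$. Since $v$ occurs only once in that column, we must have $l'>0$ and $f(u_{i+l'})=\bar u_{l'}^s$.

Now every $l\in g\mathbb N$ with $0<l<m$ and $i+l\ge0$ is matched. Indeed, from a positive index we can move upwards along a link born at that index. Such moves lead from both $k$ and $l$ into $[m,2m)$. By Lemma 2(i) the endpoints are joined within $[m,3m]$, and a support that meets this interval avoids $0$. All indices on the resulting route are at least $\min(k,l)$, so $(\ddagger)$ applies along it. Three cases remain.

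- If $i<0$, then $0<-i\le k$, so $-i$ is matched. Then $h_0=\bar u_{-i}^s$, although $h_0$ has no private value.
- If $i=0$, then the link shared by $u_0$ and $u_k$ shows that $h_0$ and $s$ agree in a path column. By $(\dagger)$ we get $s=h_0$.
- If $i>0$, then $i\ge g$. Take the link of Lemma 2(ii). Its support contains a matched index, and $(\ddagger)$ with $l'=-g$ says that $-g$ is positive.

Each case is contradictory. ∎

These lemmas give the first half of the dichotomy.

**Theorem 1.** *If $\varphi$ is braided, then $\mathrm{Imp}(\varphi)$ is $\Sigma^1_1$-complete and $\mathrm{Imp}_{\rm fin}(\varphi)$ is $\Pi^0_1$-complete.*

*Proof.* The upper bounds are in Proposition 1. If $M$ has an infinite run, then by Lemma 5(i) every saturated relation has a thread from each row. Hence $\Sigma_M\models\varphi$ by Lemmas 1 and 6.

By Lemma 6, $H^+$ is the restriction of a model of $\Sigma_M$. If $\Sigma_M\models\varphi$, then $H^+$ has a thread from $h_0$, and Lemmas 7 and 5(ii) give an infinite run.

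If $\Sigma_M\models_{\rm fin}\varphi$, then the chase has $n$-threads from $c_\varepsilon$ for all $n$. Embedding the chase into the above model gives $n$-threads from $h_0$ in $H^+$. The same two lemmas now give arbitrarily long runs. For a machine without guesses, $\Sigma_M\models_{\rm fin}\varphi$ is thus also equivalent to the existence of an infinite run. Both lower bounds follow from Lemma 4. ∎

In particular, no sound and complete proof system for $\mathrm{Imp}(\varphi^*)$ has a provability relation in $\Pi^1_1$. This excludes even recursive systems with an $\omega$-rule.

The theorem also applies to the problem of [8]. There one is given finite sets $\Gamma_1,\Gamma_2$ of tuple generating dependencies, a data schema and a query schema. The set $\Gamma_2$ is *hom-conservative* over $\Gamma_1$ if, for every finite database $D$ over the data schema, the $\Gamma_2$-chase of $D$ restricted to the query schema maps into the $\Gamma_1$-chase of $D$ by a homomorphism that fixes the values of $D$.

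**Corollary 1.** *Hom-conservativity is $\Sigma^1_1$-complete, already for inclusion dependencies over two relation symbols of unbounded arity.*

*Proof.* The upper bound holds because $\Sigma^1_1$ is closed under number quantifiers. For hardness, let $\Gamma_1$ state $\Sigma$ for a symbol $r$, and let both schemas be $\{r\}$. Obtain $\Gamma_2$ by adding that a second relation $r'$ satisfies $BXD\subseteq XAC$ and has the same projection on $ABCD$ as $r$.

If $\Sigma\models\varphi^*$, then every $\Gamma_1$-chase expands to a model of $\Gamma_2$, and universality of the chase gives the homomorphism. Conversely, the $\Gamma_2$-chase of $\{c_\varepsilon\}$ has a thread from $c_\varepsilon$. A homomorphism carries it to the $\Gamma_1$-chase and hence to $\mathcal C$, so $\Sigma\models\varphi^*$. ∎

## 6 Decidability Theorem

In this section we assume that $\varphi$ is not braided. We show that a thread in the chase can be cut into bounded pieces, in such a way that the links passed from one piece to the next are mapped into a single row.

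Let $n:=n_\varphi$, and let $p\ge n+m$ be a multiple of $m!$. For $0\le\rho<g$, a *$\rho$-cut* is a set $L\subseteq\rho+g\mathbb Z$ that contains all members of $\rho+g\mathbb Z$ up to and including $\rho$, and none from $\rho+n$ on. Its *boundary* $\partial L$ is the finite set of links whose support meets $L$ without being contained in it. There are finitely many $\rho$-cuts, and any two of them satisfy $L\subseteq L'+p$.

The next proof uses the Helly property of subtrees, as in the easy direction of the duality between brambles and tree decompositions [13].

**Lemma 8.** *Let $k\ge1$ and $a:=\rho+kp$, and let $f$ be an $(a+n+m)$-thread in $\mathcal C$. Then there are a $\rho$-cut $L$ and a node $w$ such that $f(v+kp)$ occurs in $c_w$ for every $v\in\partial L$.*

*Proof.* Consider only links supported in $\rho+g\mathbb Z$, and call a link *local* if it is supported in $(a-m,a+n+m)$. For local $v$, the nodes at which $f(v)$ occurs form a nonempty subtree $W(v)$. Local links with intersecting supports have intersecting subtrees. Hence $W(S):=\bigcup_{v\in S}W(v)$ is a subtree for every connected set $S$ of local links.

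By Lemma 3, shifted by $a$, any two connected sets crossing $[a,a+n]$ have intersecting supports. So the finitely many subtrees $W(S)$, for $S$ local and crossing, intersect pairwise. They therefore have a common node $w$, which we choose arbitrarily if there is no such $S$. Let $Z$ be the set of local links $v$ with $w\in W(v)$. By $(*)$, every connected set crossing $[a,a+n]$ meets $Z$.

Let $L'$ consist of the members of $\rho+g\mathbb Z$ that are $\le a$, together with the supports of all connected sets that avoid $Z$ and have an element $\le a$ in their support. Then $L'$ has no element $\ge a+n$. A link outside $Z$ whose support meets $L'$ has its whole support in $L'$. Thus $L:=L'-kp$ is a $\rho$-cut with $\partial L+kp\subseteq Z$. ∎

We can now prove the second half of the dichotomy.

**Theorem 2.** *If $\varphi$ is not braided, then $\mathrm{Imp}(\varphi)$ and $\mathrm{Imp}_{\rm fin}(\varphi)$ are decidable, uniformly in $\varphi$.*

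*Proof.* By adding a trivial ind we may assume that $\Sigma\ne\emptyset$.

**Threads as walks.** A *$\rho$-position* is a triple $(L,w,\lambda)$, where $L$ is a $\rho$-cut, $w\in\Sigma^*$ and $\lambda:\partial L\to R$. Let $\gamma$ map the permanent values to values of $\mathcal C$. Relative to $\gamma$ we make two definitions.

- The position $(L,w,\lambda)$ is *initial* if some valuation $f\supseteq\gamma$ satisfies $f(u_j)\in\mathcal C|_{R_0}$ for $j\in(L+p)\cap\mathbb N$, and $f(v+p)=c_w(\lambda(v))$ for $v\in\partial L$. If $\rho=0$, we also require $f(u_0)=c_\varepsilon|_{R_0}$.
- There is a *step* from $(L,w,\lambda)$ to $(L',w',\lambda')$ if some valuation $f\supseteq\gamma$ satisfies $f(u_j)\in\mathcal C|_{R_0}$ for $j\in(L'+p)\setminus L$, as well as $f(v)=c_w(\lambda(v))$ for $v\in\partial L$ and $f(v+p)=c_{w'}(\lambda'(v))$ for $v\in\partial L'$.

A *$\rho$-walk* is a sequence of $\rho$-positions that begins with an initial one and proceeds by steps. We claim that

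$$\Sigma\models\varphi\iff\exists\gamma\ \forall\rho\ \text{there is an infinite $\rho$-walk},\tag{4}$$
$$\Sigma\models_{\rm fin}\varphi\iff\forall k\ge1\ \exists\gamma\ \forall\rho\ \text{there is a $\rho$-walk with $k$ positions}.\tag{5}$$

We use Proposition 1. Given a thread $f$ from $c_\varepsilon$, let $\gamma$ be its restriction to the permanent values. Lemma 8 provides the $k$th position, and $v\mapsto f(v+kp)$ witnesses the $k$th step. In the same way, arbitrarily long finite threads give arbitrarily long walks.

Conversely, consider a $\rho$-walk with cuts $L_1,L_2,\dots$, and put
$$Q_0:=(L_1+p)\cap\mathbb N,\qquad Q_k:=(L_{k+1}+(k+1)p)\setminus(L_k+kp).$$
Let $f_0$ witness that the first position is initial. For $k\geq 1$ put $f_k(v):=f(v-kp)$, where $f$ witnesses the $k$th step. Then $f_k$ extends $\gamma$ and maps $u_j$ into $\mathcal C|_{R_0}$ for $j\in Q_k$.

If the support of a transient value $v$ meets $Q_k$ and $Q_{k'}$ with $k<k'$, then $v\in\partial L_i+ip$ for $k<i\le k'$. Hence $f_k(v)=f_{k+1}(v)=\dots=f_{k'}(v)$. The pieces therefore fit together. Rows from different residue classes share only permanent values, so the $g$ walks fit together as well. Infinite walks give a thread, and walks with $k$ positions give a $kp$-thread. This proves (4) and (5).

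**Unrestricted implication.** We work in monadic second-order logic (MSO) over the tree $\Sigma^*$ with its successor functions. A value of $\mathcal C$ is represented by a node and an attribute. Equality of values is the equivalence generated by the copying of entries from a node to its children, so it is MSO-definable.

Being initial and being a step each assert the existence of a fixed finite number of rows with prescribed equalities. They are thus definable, with $\gamma$ as a finite list of parameters. A position is a node with a label from a finite set, so we can quantify over sets of positions. An infinite walk exists exactly when some set of positions contains an initial position and contains a successor of each of its members. The right side of (4) is therefore an MSO sentence, and its truth is decidable by Rabin's theorem [14].

**Finite implication.** Call a set of $\rho$-positions *linear* if its members are reachable from initial positions and pairwise comparable under reachability. If there is no infinite $\rho$-walk, then no walk repeats a position. In that case a walk with $k$ positions exists exactly when a linear set of size $k$ does.

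Let the MSO formula $\psi(Y_0,\dots,Y_{g-1})$, where $Y_\rho$ is a set of $\rho$-positions, say that for some $\gamma$ and every $\rho$, there is an infinite $\rho$-walk or $Y_\rho$ is linear. By (5), we must decide whether $\psi$ has solutions in finite sets with $\min_\rho|Y_\rho|$ arbitrarily large.

Such solutions are coded by finite labelled trees, and the codes form an effectively regular tree language. To obtain an automaton for it, take a Rabin automaton for $\psi$ and compute the states that accept the tree with empty labels. Written in prefix notation, the codes form a context-free language. By Parikh's theorem [15], the vectors $(|Y_0|,\dots,|Y_{g-1}|)$ thus form a computable finite union of sets $\vec a_0+\mathbb N\vec a_1+\dots+\mathbb N\vec a_l$ with nonnegative vectors $\vec a_i$. The minimum is unbounded exactly when, for one of these sets, $\vec a_1+\dots+\vec a_l$ is positive in every coordinate. ∎

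## 7 One New Attribute

With a single new attribute, the dividing line can be read directly from the dependency.

**Theorem 3.** *Let $\varphi=\exists X\sigma$ have exactly one new attribute. Suppose that, after applying the same permutation to both sides, $\sigma$ has the form*
$$BX\vec U\subseteq XA\vec V,$$
*where $A$ and $B$ are distinct attributes that do not occur in $\vec U\vec V$, and $\vec V$ is not a permutation of $\vec U$. Then $\mathrm{Imp}(\varphi)$ is $\Sigma^1_1$-complete and $\mathrm{Imp}_{\rm fin}(\varphi)$ is $\Pi^0_1$-complete. For every other $\sigma$ both problems are decidable.*

*Proof.* The condition says that $B\to X\to A$ is a whole component of the graph of $\sigma$, and that some other component is a path. The other path gives $g=1$, and $\varphi$ is braided as in Example 2. We show that $\varphi$ is not braided in the remaining cases.

If $X$ is not an inner vertex of a path, then all supports are intervals. If $B\to X\to A$ is the only path component, then $g=2$ and all supports are translates of $\{0,2\}$. Both cases are settled by Lemma 2(ii).

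Finally, let $X$ be an inner vertex of a path with at least four vertices. Then the support of every link contains two consecutive integers and never skips two consecutive integers. The support of an infinite connected set within $\mathbb N$ hence contains arbitrarily large pairs $\{j,j+1\}$, and it meets every sufficiently large such pair. Two such supports intersect. ∎

The dependency $\varphi^*$ has the least possible arity. If $\sigma$ has arity at most two, then the support of every link is an arithmetic progression with difference $g$, whichever attributes are new. By Lemma 2(ii), both problems are then decidable. This does not extend to conjunctions, where one extension $r'$ must satisfy all conjuncts.

**Theorem 4.** *It is $\Sigma^1_1$-hard to decide whether a finite set of ind's implies $\exists X(BX\subseteq XA\wedge XD\subseteq AC)$.*

*Proof.* Apply Section 5 to $\varphi^*$, with $p=120$, with $P_0$ the set of links supported in $\{j,j+2\}$ for even $j\in[-60,60)$, and with $P_1=P_0+1$. In $H$, the $A$-entry of a row then determines its $C$-entry. Indeed, it determines the phase and the label $\alpha_0$. The $C$-entry has word $\varepsilon$, and its tag equals that of the $A$-entry in phase $0$ and is $(\alpha_0,\alpha_0)$ otherwise.

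If $M$ has an infinite run, then $\Sigma_M$ implies $\varphi^*$ and hence the conjunction. Conversely, suppose that $\Sigma_M$ implies the conjunction. Following witnesses gives rows $s_0=h_0,s_1,\dots$ and $s_1',s_2',\dots$ of $H^+$ such that
$$s_{j+2}(A)=s_j(B),\qquad s'_{j+1}(A)=s_{j+1}(A),\qquad s'_{j+1}(C)=s_j(D).$$

Outside $H$, only the rows $\bar u_1^s$ have a non-private $C$-entry, namely $s(D)$, and only the rows $\bar u_2^s$ have a non-private $A$-entry. By $(\dagger)$ we have $s(D)\ne h_0(D)$ for $s\ne h_0$, so $s_1'\in H$. Thus $s_0(A)$ and $s_1(A)$ are not private.

Suppose that $s_j(A)$ and $s_{j+1}(A)$ are not private. If $s_j=\bar u_2^s$, then $s'_{j+1}=\bar u_3^s$, whose $A$-entry is private, a contradiction. So $s_j\in H$, and $s_{j+2}(A)$ is not private. By induction all $s_j$ lie in $H$, and then so do all $s_j'$. Since $A$ determines $C$ in $H$, we get $s_{j+1}(C)=s_j(D)$. The rows $s_j$ thus define a thread from $h_0$ in $H$, and Lemma 5(ii) gives an infinite run. ∎

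We leave open the classification of arbitrary conjunctions, and that of dependencies with repeated attributes.

## Appendix

*Proof (Lemma 3).* We consider only links supported in $g\mathbb Z$. A *colouring* assigns $0$ or $1$ to some of them. It is *proper* if links of different colours have disjoint supports. A link is *open at $t$* if its support has an element $\le t$ and an element $\ge t$.

The *record* of a colouring at $t\in g\mathbb N$ lists the coloured links open at $t$, shifted by $-t$, with their colours. It also states which of them are joined to each other by monochromatic chains of links born no later than $t$. Finally, it *marks* those joined by such a chain to a link born no later than $0$. At most $m$ links are open at $t$, so we can compute a bound $\nu\geq1$ on the number of records. Put $n_\varphi:=g\nu$.

(i) ⇒ (ii). Both supports are unbounded subsets of $g\mathbb N$. Shift the two sets down by the larger of the two minima.

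(iii) ⇒ (i). Take the sets $\bigcup_{e\ge1}P_b^e$ for $b=0,1$.

(ii) ⇒ (iii). Colour the two sets with $0$ and $1$. For $t\in g\mathbb N\cap[0,n_\varphi]$, the record at $t$ has a marked link of each colour. To find it, follow a crossing chain up to its first link whose support has an element $\ge t$.

Choose $t<t'$ in this range with equal records, and put $q:=t'-t$. Keep the colouring of the links born no later than $t'$. Recolour the later links so that $v+q$ is treated like $v$ whenever $v$ is born after $t$.

Let $t''\in g\mathbb N$. A link born after $t''$ can meet the support of a link born no later than $t''$ only if the latter is open at $t''$. So the record at $t''$ and the colours of the links born in $(t'',t''+q]$ determine, invariantly under shifts, the record at $t''+q$ and whether those links violate properness. By induction the new colouring is proper, and its records at $t,t+q,t+2q,\dots$ coincide.

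Fix a colour. Since all these records have marked links, there are chains of this colour from links born no later than $0$ to links born arbitrarily late. Remove repetitions, and keep the part after the last link born no later than $t$. This gives arbitrarily long chains of distinct links of this colour, all born after $t$.

Shifting by $q$ has finitely many orbits on links. Hence one of these chains has a segment $v_0,\dots,v_k$, with $k\ge1$, whose ends lie in the same orbit. Choose a shortest one. Reversing it if necessary, we have $v_k=v_0+d$ for a positive multiple $d$ of $q$, and $v_0,\dots,v_{k-1}$ lie in distinct orbits. The rule $v_{i+k}:=v_i+d$ extends it to a chain $(v_i)_{i\in\mathbb Z}$ of distinct links.

The chains obtained for the two colours have disjoint supports. Otherwise a shift by a large multiple of $q$ would give links of different colours with intersecting supports.

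Let $p\ge4m$ be a common multiple of $m!$ and of the numbers $2d$ for both chains. For the chain of colour $b$, put
$$P_b:=\{v_i:-l\le i<l\},\qquad l:=kp/(2d).$$
Since $v_{i+2l}=v_i+p$, the sets $P_b^e$ are consecutive disjoint segments of the chain. This gives (a), (b) and (c). The support of $P_b$ lies within a distance of $[-p/2,p/2]$ that does not depend on $p$. For large $p$ it therefore lies in $(-p,p)$. ∎

*Proof (Proposition 1).* (i) If $\Sigma\models\varphi$, apply Lemma 1 to $\mathcal C$. Conversely, let $r\models\Sigma$ and $s\in r$. Composing a thread from $c_\varepsilon$ with an embedding of $\mathcal C$ that maps $c_\varepsilon$ to $s$ gives a thread from $s$.

(ii) Suppose that $\mathcal C$ has $n$-threads from $c_\varepsilon$ for all $n$. Then every finite model of $\Sigma$ has $n$-threads from each row for all $n$. By König's lemma it has a thread from each row.

For the converse we use Rosati's theorem [11] (see also [16, Proposition 1.1]). It states that if a finite set of facts and a finite set of ind's do not entail a Boolean conjunctive query, then some finite database contains the facts, satisfies the ind's, and falsifies the query.

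Suppose that $\mathcal C$ has no $n$-thread from $c_\varepsilon$. Take two facts, saying that $c_\varepsilon$ belongs to the relation and to an auxiliary relation. The existence of an $n$-thread from a row of the auxiliary relation is a Boolean conjunctive query, and $\mathcal C$ shows that it is not entailed. So some finite model of $\Sigma$ contains $c_\varepsilon$ and has no $n$-thread from it. By Lemma 1, $\Sigma\not\models_{\rm fin}\varphi$.

Finally, the condition in (i) asserts the existence of a function with an arithmetical property, so it is $\Sigma^1_1$. For finite nonempty $r$, the witness $r'$ of Definition 2 may be chosen with values from $r$, since we can map all other values to one value of $r$. Hence $r\models\varphi$ is decidable, and the complement of $\mathrm{Imp}_{\rm fin}(\varphi)$ is recursively enumerable. ∎
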